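# Dense eigenmodes and singular continuous spectrum for a Metropolis random walk in a box

Claude

*Autonomous unpublished manuscript*

**Abstract.** A walker in a box, whose jumps are rejected when they would cross a wall, has in its relaxation spectrum a band made of the values of the rejection probability. Chepelianskii, Majumdar, Schawe and Trizac called it the singular continuum, and described relaxation by this band and finitely many eigenmodes above it. We ask how far this picture extends to other even jump densities.

For two families of rejection profiles, we show that the threshold is square integrability. These are the trapezoids produced by uniform jumps whose range lies between half the box and the whole box, and trigonometric polynomials that increase towards the walls. If the jump density is in $L^2$, absolutely continuous spectrum fills the band. With the same profile, there are densities lying in every $L^p$, $p<2$, that have no absolutely continuous spectrum.

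For the trigonometric profiles we construct densities whose eigenmodes form a complete basis, with eigenvalues dense in the band and infinitely many above it. They approximate the uniform density. Finally, among densities in every $L^p$, $p<2$, whose rejection probability is non-decreasing towards the walls, a Baire generic one has purely singular continuous spectrum inside the band.

## I. Introduction

The Metropolis algorithm [1] samples a target distribution by proposing random moves and rejecting some of them. Its error after $n$ steps is governed by the $n$-th power of a self-adjoint Master operator. On a finite state space this operator is a matrix, and the error is a sum of eigenmodes. For continuous variables, the top of the spectrum is well understood when jumps are small [2]. For finite jumps, rejections create a band of essential spectrum that can dominate the relaxation [3].

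Chepelianskii, Majumdar, Schawe and Trizac [4] analysed this band for uniform jumps in a flat box. In the range they solved, one or two relaxation eigenvalues lie above it. The formal eigenfunctions attached to the band vanish almost everywhere, which suggested the name *singular continuum*. They wrote the solution of the Master equation as a finite sum of eigenmodes plus a contribution of this continuum. Patrón et al. [5] went on to optimize the shape of the jump distribution. The essential spectrum and discrete eigenvalues of related convolution operators with a potential are studied in [6, 7].

Here we study what the continuum is made of, and how stable it is. To our knowledge, no jump density was known for which a continuum of positive width is resolved into normalizable eigenmodes, or is singular continuous in the sense of spectral theory. We show that both happen arbitrarily close to the uniform density. For two families of rejection profiles, we also find the exact integrability exponent at which the absolutely continuous spectrum can disappear.

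In wave-number space, the Master operator resembles a lattice Schrödinger operator whose potential is the Fourier transform of the jump density (a duality also noted in [7]). In one dimension, square-summable potentials preserve the absolutely continuous spectrum [8, 9]; see the review [10]. Random [11] and sparse [12] potentials with slower decay destroy it. Those examples cannot be used here. If a sequence is not square summable, and is lacunary or has typical random signs, it is not the Fourier transform of an integrable function [13]. We need the transform of a *probability density*.

We obtain one from Fejér kernels, arranged so that a slow ramp drives every energy through a gap of a weak periodic comb. Related ways of destroying absolutely continuous spectrum by slow variation are due to Last and to Lukic [14], and the use of barriers goes back to [15]. The new point is that the barriers can be built from a non-negative function that is small in every $L^p$, $p<2$.

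Section II defines the model and states the results. Section III treats square-integrable jumps. Section IV contains the construction for rougher jumps, and Section V derives the complete set of eigenmodes and the generic singular continuous spectrum. Sections VI and VII summarize and conclude.

## II. The setup: Master operator and spectral types

### A. The Metropolis dynamics

The box is $[-1,1]$, and jumps have an even probability density $w$. The walker's density obeys $P_n=K_wP_{n-1}$, where $K_w=R+W$ acts on $L^2(-1,1)$ and

$$
(Wf)(x)=\int_{-1}^1w(x-x')f(x')\,dx',\qquad R(x)=1-\int_{x-1}^{x+1}w(\eta)\,d\eta. \tag{1}
$$

The rejection probability $R$ is even, and $R'(x)=w(1-x)-w(1+x)$ almost everywhere. Since $W$ is compact, the essential spectrum is the band $\Sigma=R([-1,1])$. Following [4], $\mathcal N$ denotes the number of eigenvalues in $(\max R,1)$. We also have

$$
\|K_w-K_{w'}\|\le2\|w-w'\|_1. \tag{2}
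$$

We abbreviate "absolutely continuous" to a.c. The a.c. spectrum *fills* $\Sigma$ if the a.c. part of $K_w$ has a non-zero spectral projection on every subset of $\Sigma$ of positive measure.

### B. Rejection profiles and results

Let $\mathcal X$ be the set of even probability densities that lie in $L^p(\mathbb R)$ for all $1\le p<2$. With convergence in each of these norms, it is a complete metric space. We use two kinds of closed subsets:

- $\mathcal W(R)$ consists of the densities with a given rejection probability $R$.
- $\mathcal M$ consists of those for which $R$ is non-decreasing on $[0,1]$. It contains every unimodal density of $\mathcal X$, in particular the uniform density $w_a$ on $(-a,a)$ for every $a>0$.

A **trapezoidal profile** is the rejection probability of $w_a$ for $1<a<2$:

$$
R_a(x)=1-\frac1a+\frac{(|x|+1-a)_+}{2a}.
$$

This is the range in which [4] finds localizing relaxation.

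A **trigonometric profile** is an even real polynomial $R(x)=\sum_{|l|\le d}r_le^{i\pi lx}$, $r_d\ne0$, with $R'>0$ on $(0,1)$, such that some density in $\mathcal W(R)$ has a positive lower bound on $(-2,2)$. For example, $w=\frac14+\frac18\sin\pi|\eta|$ on $(-2,2)$ gives $R=\frac12-(1+\cos\pi x)/(4\pi)$.

**Theorem 1.** *If $w\in L^2(\mathbb R)$ has a trapezoidal or trigonometric profile, the a.c. spectrum of $K_w$ fills $\Sigma$.*

**Theorem 2.** *For $1<a<2$, the density $w_a$ is a limit of densities $w\in\mathcal W(R_a)$ for which $K_w$ has no a.c. spectrum.*

**Theorem 3.** *Let $\mathcal S$ be $\mathcal M$, or $\mathcal W(R)$ for a trigonometric profile $R$.*

*(a) For a dense set of $w\in\mathcal S$, the operator $K_w$ has an orthonormal basis of eigenfunctions, $\Sigma$ has positive length, the eigenvalues are dense in $\Sigma$, and $\mathcal N=\infty$.*

*(b) For a residual set of $w\in\mathcal S$, the band $\Sigma$ has positive length and the spectrum in its interior is purely singular continuous.*

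### C. Passing to wave numbers

We identify the box with the circle $\mathbb R/2\mathbb Z$ and use the basis $e_k=2^{-1/2}e^{i\pi kx}$, $k\in\mathbb Z$. Multiplication by $R=\sum r_le^{i\pi lx}$ becomes the hopping matrix $r_{j-k}$. Convolution with an even 2-periodic function $v$ becomes the diagonal matrix, or potential,

$$
V_k=\int_{-1}^1v(\eta)\cos(\pi k\eta)\,d\eta .
$$

If $v$ has zero mean, adding it to $w$ on $(-2,2)$ changes neither $R$ nor the total mass. It changes $K_w$ into $K_w+V$.

For a trigonometric profile, let $\gamma(\eta)=-\frac12R'(\eta-1)$, an odd trigonometric polynomial. The function $v=w-\eta\gamma(\eta)$ on $(-2,2)$ is even, and the formula for $R'$ gives $v(x+1)=v(x-1)$. Therefore

$$
K_w=R+V+F,\qquad F=XQ-QX, \tag{3}
$$

where $X$ is multiplication by $x$ and $Q$ is convolution with $\gamma$. The matrix $Q$ is diagonal and vanishes for $|k|>d$. So $F$ has finite rank, and its range consists of entire functions.

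### D. Comparing two operators near an energy

Let $S_q$ denote the Schatten classes. We use two results from [17, Sec. XI.3].

- *Trace-class theorem.* Self-adjoint operators whose resolvents differ by an element of $S_1$ have unitarily equivalent a.c. parts.
- *Pearson's theorem.* If $J$ is bounded and $KJ-J\tilde K\in S_1$, then $e^{itK}Je^{-it\tilde K}f$ converges as $t\to\infty$ for every $f$ in the a.c. subspace of $\tilde K$.

The following consequence is close in spirit to the block-matrix principle of Denisov [18].

**Lemma 1.** *Let $K=R+W$ and $\tilde K=\tilde R+\tilde W$ be sums of self-adjoint operators, with $W,\tilde W$ bounded and $W(R-i)^{-1},\ \tilde W(\tilde R-i)^{-1}\in S_q$, where $1<q<\infty$. Let $g\in C_c^\infty(\mathbb R)$ equal 1 on an interval $I$. Let $J$ be bounded, isometric on the range of $g(\tilde R)$, and satisfy $RJ=J\tilde R$. Assume that*

$$
Y=WJ-J\tilde W\in S_{q/(q-1)},\qquad g(R)Yg(\tilde R)\in S_1 .
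$$

*Then the a.c. part of $\tilde K$ in $I$ is unitarily equivalent to a part of $K$.*

*Proof.* By the resolvent identity and the Helffer–Sjöstrand formula, $g(K)-g(R)$ and $g(\tilde K)-g(\tilde R)$ lie in $S_q$. Put $J'=g(K)Jg(\tilde K)$. Hölder's inequality gives $KJ'-J'\tilde K=g(K)Yg(\tilde K)\in S_1$, so Pearson's theorem applies to $J'$. The limit operator intertwines $\tilde K$ and $K$.

Let $f$ be a.c. with spectral support in $I$. Then $f_t=e^{-it\tilde K}f$ tends weakly to zero, so compact operators send it to zero in norm. Hence

$$
\|J'f_t\|=\|Jg(\tilde R)^2f_t\|+o(1)=\|g(\tilde K)^2f_t\|+o(1)=\|f\|+o(1),
$$

and the limit operator is isometric on such $f$. ∎

## III. Resolution for square-integrable jumps ($p=2$)

This section proves Theorem 1.

### A. Trapezoidal profiles: a Dirac operator

On the two layers $a-1<|x|<1$ we have $R=E_0+s|x|$, with $s=1/(2a)$ and a constant $E_0$. On $L^2(\mathbb R)^2$, put

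$$
\tilde R=\operatorname{diag}(E_0+sx,\ E_0-sx),\qquad \tilde W(f_1,f_2)=\big(w*(f_1+f_2),\ w*(f_1+f_2)\big).
$$

Let $J(f_1,f_2)$ equal $f_1$ on the right layer, $f_2$ on the left layer, and zero in between. If $g$ is supported in the interior of $\Sigma$, then $J$ is isometric on the range of $g(\tilde R)$, and $g(R)Yg(\tilde R)=0$. Since $w\in L^2$, the operators $W$, $J\tilde W$ and $\tilde W(\tilde R-i)^{-1}$ are Hilbert–Schmidt. So Lemma 1 applies with $q=2$.

After a Fourier transform, $\tilde K=E_0+is\sigma_3\partial_k+\hat w(k)(1+\sigma_1)$, where $\sigma_1,\sigma_3$ are Pauli matrices. Conjugation by $\exp(i\sigma_3s^{-1}\int_0^k\hat w)$ removes the diagonal term $\hat w$. It leaves a Dirac operator with off-diagonal potential of modulus $|\hat w|\in L^2$.

By Krein's theorem [10, Theorem 4.1], such an operator on a half-line has an almost everywhere positive spectral density on $\mathbb R$. Cutting the line at $k=0$ changes the resolvent by a finite rank. Thus the a.c. spectrum of $\tilde K$ fills $\mathbb R$, and that of $K_w$ fills $\Sigma$.

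### B. Trigonometric profiles: a bound on the transmission

For $d=1$, the operator $R+V$ is a discrete Schrödinger operator, and the result is that of Deift and Killip [8]. For general $d$ we adapt Killip's determinant method [9], using a contour shift to control the evanescent waves.

Fix $I=[E_-,E_+]$ in the interior of $\Sigma$. For $E\in I$, let $y\in(0,1)$ solve $R(y)=E$, and put $s=R'(y)$ and $u_j=e^{-i\pi jy}$. Choose $\delta>0$ so that, for all $E\in I$, the only zeros of $R-E$ with $|\operatorname{Im}x|\le\delta$ are $\pm y$ modulo 2. Let $\Gamma$ be multiplication by $1/(R(x+i\delta)-E)$.

By (3) and the trace-class theorem, we may replace $K_w$ by $R+V$ and erase finitely many $V_k$. As $V\in\ell^2$, we may thus assume $\|\Gamma V\|_{S_2}\le1/2$ for all $E\in I$. Let $\nu$ be the sum of the spectral measures of the $e_j$, $|j|\le d$, for $R+V$. We first take $V$ finitely supported, and obtain bounds that do not depend on its support.

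Let $G_0(z)=(R-z)^{-1}$. Moving the integration contour to $\operatorname{Im}x=\delta$ crosses one pole and gives

$$
G_0(E+i0)_{jk}=e^{\pi\delta(j-k)}\Gamma_{jk}+\frac{i\pi}s\,u_j\bar u_k . \tag{4}
$$

In particular $\det(1+G_0V)$ continues analytically across $I$. Away from its finitely many zeros in $I$, define

$$
\psi=(1+G_0V)^{-1}u,\qquad \tau=1-\frac{i\pi}s\sum_k\bar u_kV_k\psi_k .
$$

The sequence $\psi$ solves $(R+V-E)\psi=0$. By (4), $\psi_j-\tau u_j\to0$ as $j\to-\infty$.

**The transmission bounds the spectral density.** The equation for $\psi$ implies that the current $\operatorname{Im}\sum_{j\le m<k}r_{k-j}\bar\psi_j\psi_k$ is independent of $m$. Its limit as $m\to-\infty$ is $|\tau|^2s/(2\pi)$. Taking $m=0$ gives $|\tau|^2\le C\sum_{|j|\le d}|\psi_j|^2$.

For the full resolvent $G$ at $E+i0$, restricted to a finite set of sites containing $[-d,d]$ and the support of $V$,

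$$
\operatorname{Im}G=(1+G_0V)^{-1}(\operatorname{Im}G_0)\big[(1+G_0V)^{-1}\big]^*,\qquad (\operatorname{Im}G_0)_{jk}=\frac\pi{2s}(u_j\bar u_k+\bar u_ju_k).
$$

Hence $\operatorname{Im}G_{jj}\ge\pi|\psi_j|^2/(2s)$, and

$$
\nu'(E)\ge c|\tau|^2 . \tag{5}
$$

**The transmission is a ratio of determinants.** By (4) and the formula for a rank-one change of a determinant, $\det(1+\Gamma V)=\tau\det(1+G_0V)$. The weights $e^{\pi\delta j}$ drop out because they commute with $V$.

The traces of $G_0V$ and $\Gamma V$ differ by the imaginary number $i\pi s^{-1}\sum V_k$. Write $\det_2(1+B)=e^{-\operatorname{tr}B}\det(1+B)$ and $D(z)=\det_2(1+G_0(z)V)$. Since $\|\Gamma V\|_{S_2}\le1/2$,

$$
|\tau|=\frac{|\det_2(1+\Gamma V)|}{|D(E+i0)|}\ge\frac{e^{-1}}{|D(E+i0)|}. \tag{6}
$$

For $\operatorname{Im}z>0$, differentiating in a coupling constant gives

$$
\log D(z)=-\int_0^1t\operatorname{tr}\big[VG_0(z)V(R+tV-z)^{-1}\big]\,dt ,
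$$

so $|\log D(z)|\le\|V\|_{S_2}^2/(\operatorname{Im}z)^2$.

Put $\omega(z)=(z-E_-)^2(z-E_+)^2$. On the upper semicircle with diameter $I$ we have $|\omega(z)|=|I|^2(\operatorname{Im}z)^2$. Cauchy's theorem therefore bounds $\int_I\omega\log|D(E+i0)|\,dE$ by $C\|V\|_{S_2}^2$. With (5) and (6),

$$
\int_I\omega\log\nu'\,dE\ge-C . \tag{7}
$$

**Removing the truncation.** For general $V$, the measures $\nu_m$ of its truncations satisfy (7) and converge weakly to $\nu$. Suppose that $\nu'$ vanished on a subset of $I$ of positive measure. Then some compact $S\subset I$ would have $|S|>0$ and $\nu(S)=0$, so $\nu_m(S)\to0$. By Jensen's inequality, $\int_S\omega\log\nu_m'\to-\infty$. The integral over $I\setminus S$ is at most $\int_I\omega\nu_m'\le C$. This contradicts (7), and Theorem 1 follows. ∎

## IV. Construction for rougher jumps ($p<2$)

Throughout this section $R$ is a fixed trapezoidal or trigonometric profile.

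### A. A comb and a ramp

Choose a large integer $N_1$ and set

$$
A_n=\lfloor N_n^{1/4}\rfloor,\quad M_n=A_nN_n,\quad N_{n+1}=4M_n,\quad \beta_n=N_n^{-1/8}\log^2N_n,\quad \mu_n=\frac{2\|R'\|_\infty}{N_n}.
$$

We omit the index $n$ when only one stage is involved. Let $\Phi_A(\eta)=\sum_k(1-|k|/A)_+e^{i\pi k\eta}$ be the Fejér kernel, and define

$$
v_n(\eta)=\beta\,\Phi_A(N\eta)\,(2+\cos2\pi M\eta+\cos3\pi M\eta)+\mu\,\Phi_M(\eta)\,(1+\cos3\pi M\eta). \tag{8}
$$

This function is even, 2-periodic and non-negative. The kernel $\Phi_A$ has mean 1 and lies between 0 and $A$, so $\|\Phi_A\|_p\le2A^{1-1/p}$. For $1\le p<2$ this gives

$$
\|v_n\|_p\le C\big(N^{(1/2-1/p)/4}\log^2N+N^{-3/8}\big).
$$

Thus $v_*=\sum_nv_n$ lies in every $L^p$, $p<2$, and tends to zero in each of them as $N_1\to\infty$. We write $\bar v_*$ for its mean.

With $\Delta(k)=(1-|k|/M)_+$, the potential of $v_n$ is

$$
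V^{(n)}_k=\beta\,1_{N|k}\big[4\Delta(k)+\Delta(|k|-2M)+\Delta(|k|-3M)\big]+\mu\big[2\Delta(k)+\Delta(|k|-3M)\big].
$$

It vanishes for $|k|\ge N_{n+1}$. We study $V=\sum_nV^{(n)}+U$, where $U$ is any real potential with $U_k=O(k^{-2})$.

For $N_n\le|k|<N_{n+1}$, the earlier stages and the later combs vanish, and the remaining terms of later stages add $O(1/M_n)$. Consequently

$$
|V_k|\le4\beta\,1_{N|k}+C/N\qquad(N\le|k|<4M), \tag{9}
$$

$$
V_k=\beta\,1_{N|k}+\mu\,\frac{|k|-2M}M+O(1/M)\qquad(2M\le|k|\le3M). \tag{10}
$$

Equation (10) is a periodic comb on a linear ramp.

The trapezoid has long-range hopping, $r_l=O(l^{-2})$, which we shorten. Put $d=1$ in that case. Define $R^\flat_{jk}=r_{j-k}$ if $|j-k|\le\max(d,|j|^{9/10},|k|^{9/10})$, and $R^\flat_{jk}=0$ otherwise. For a trigonometric profile $R^\flat=R$.

We have $\|(R-R^\flat)e_k\|=O(|k|^{-27/20})$, which is summable, so $R-R^\flat\in S_1$. On vectors supported in $|k|\ge M$, the norm of $R-R^\flat$ is $O(M^{-9/10})$. We set

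$$
H=R^\flat+V,\qquad \epsilon=\frac\beta N,\qquad h=(4M)^{9/10},\qquad \ell=\frac{M\epsilon}{8\mu}.
$$

Here $\epsilon$ will be the size of a gap, $h$ the hopping range and $\ell$ the half-length of a barrier. They satisfy

$$
h\asymp N^{9/8},\qquad \epsilon h\asymp\ell/h\asymp\log^2N . \tag{11}
$$

Fix a compact interval $I$ in the interior of $\Sigma$. In Sections IV B and IV C, $n$ is large and all estimates are uniform in $E\in I$.

### B. The gaps of the comb

Let $\Pi$ be the projection on the wave numbers divisible by $N$.

**Lemma 2.** *Let $y\in(0,1)$ be a multiple of $1/N$, with $R(y)$ in a fixed compact subset of the interior of $\Sigma$. For large $n$, the number $R(y)+\epsilon$ is at distance at least $\epsilon/2$ from the spectrum of $R+\beta\Pi$.*

*Proof.* We have $(\Pi f)(x)=N^{-1}\sum_{j=0}^{N-1}f(x+2j/N)$. So $R+\beta\Pi$ is the direct integral of the $N\times N$ matrices $\operatorname{diag}(R(x_j))+\epsilon\mathbf 1\mathbf 1^T$, where $x_j=x+2j/N$. We show that $\lambda=R(y)+z$ is an eigenvalue of none of them when $\epsilon/2\le z\le3\epsilon/2$.

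Since $2y$ is a multiple of $2/N$, the points $x_j$ include both $y+\xi$ and $-y+\xi$ for some $|\xi|\le1/N$. Put $\alpha_\pm=R(y\pm\xi)-R(y)$. Monotonicity gives $\alpha_+\alpha_-\le0$. Smoothness near $y$ gives $\alpha_++\alpha_-=O(N^{-2})=o(\epsilon)$.

Every other $x_j$ is at distance at least $1/N$ from $\pm y$. As $R$ is monotone on $[0,1]$ with positive slope near $y$, and $\epsilon=o(1/N)$, we have $|R(x_j)-\lambda|\ge c\operatorname{dist}(x_j,\pm y)$. Summing over these other points,

$$
\sigma=\epsilon\sum{}'\frac1{R(x_j)-\lambda}=O(\beta\log N)=o(1).
$$

The characteristic determinant equals the non-zero product $\prod'(R(x_j)-\lambda)$ times

$$
(1+\sigma)(\alpha_+-z)(\alpha_--z)+\epsilon(\alpha_++\alpha_--2z).
$$

This factor is at most $z^2-2\epsilon z+o(\epsilon^2)\le-\frac34\epsilon^2+o(\epsilon^2)<0$. ∎

### C. A barrier for every energy

Consecutive values $R(m/N)$ differ by at most $\mu/2$. Every $E\in I$ can therefore be written

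$$
E=R(y)+\epsilon+\theta\mu,\qquad \tfrac14\le\theta\le\tfrac34,
$$

with $y$ as in Lemma 2. Put $k_0=(2+\theta)M$ and $\Omega=\{k:\ ||k|-k_0|\le\ell\}$. This set lies within the range of (10).

On $\Omega$ we have $|V-\beta\Pi-\theta\mu|\le\epsilon/8+o(\epsilon)$. On vectors supported in $\Omega$, the norm of $R-R^\flat$ is $o(\epsilon)$ by (11). Lemma 2 then gives

$$
\|(H-E)\psi\|\ge\frac\epsilon4\|\psi\|\quad\text{for every }\psi\text{ supported in }\Omega. \tag{12}
$$

Let $H_n$ be the restriction of $H$ to $|k|<N_{n+1}$, and let $G_n=(H_n-E)^{-1}$, assumed for now to exist. Take $f$ supported in $|k|<N_n$ and put $u=G_nf$. We use a Combes–Thomas weight [16],

$$
\phi_k=\exp\big[(\ell-||k|-k_0|)_+/h\big]-1 ,
$$

which is supported in $\Omega$.

A site with $|k|\le3M$ is coupled by $H$ only to sites within distance $h$. For $|j-k|\le h$ we have $|\phi_j-\phi_k|\le2|j-k|(1+\phi_k)/h$. Also $\sum_{|l|\le h}|lr_l|\le C\log N$. Since $\phi(H-E)u=0$, (12) and (11) yield

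$$
\frac\epsilon4\|\phi u\|\le\|[H,\phi]u\|\le\frac{C\log N}h\big(\|u\|+\|\phi u\|\big)\le\frac\epsilon8\big(\|u\|+\|\phi u\|\big).
$$

Hence $\|\phi u\|\le\|u\|$.

Let $\chi$ be the indicator of $|k|\le k_0$. The commutator $[H,\chi]$ involves only sites with $||k|-k_0|\le h$, where $\phi_k\ge e^{c\log^2N}$. With $T_n=\chi G_n$ and $B_nf=[H,\chi]G_nf$, we obtain

$$
(H-E)T_nf=f+B_nf,\qquad \|B_nf\|\le Ce^{-c\log^2N_n}\|G_nf\| . \tag{13}
$$

The remainder $B_nf$ is supported in $|k|<N_{n+1}$, so the next stage can be applied to it.

### D. Normalizable solutions at almost every energy

Put $\rho_k=|V_k|/(1+|k|)+(1+|k|)^{-3}$.

**Lemma 3.** *For almost every real $E$, every sequence $f$ with $f_k=O(\rho_k)$ equals $(H-E)u$ for some $u\in\ell^2$.*

*Proof.* Outside $\Sigma$ the spectrum of $H$ is countable, so it suffices to treat $E\in I$. Let $Z_n$ be the $N_{n+1}^{-2}$-neighbourhood of the spectrum of $H_n$. Its measure is at most $4/N_{n+1}$. By Borel–Cantelli, almost every $E$ lies outside $Z_n$ for all large $n$.

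For such $E$ and all large $n$, we have $\|T_n\|\le N_{n+1}^2$, and (13) gives $\|B_n\|\le N_{n+2}^{-3}$. If $f$ is supported in $|k|<N_n$, the series

$$
u=T_nf-T_{n+1}B_nf+T_{n+2}B_{n+1}B_nf-\cdots
$$

therefore converges, and

$$
(H-E)u=f,\qquad \|u\|\le\|G_nf\|+\|f\| . \tag{14}
$$

This settles finitely supported $f$.

For general $f$, let $(\lambda_i,\psi_i)$ be the orthonormal eigenpairs of $H_n$. There are fewer than $2N_{n+1}$ of them, so Cauchy–Schwarz gives

$$
\int_{I\setminus Z_n}\|G_ne_k\|\,dE\le\sum_i|\langle\psi_i,e_k\rangle|\int_{I\setminus Z_n}\frac{dE}{|\lambda_i-E|}\le CN_{n+1}^{1/2}\log N_{n+1}.
$$

By (9), the sum of $\rho_k$ over $N_{n-1}\le|k|<N_n$ is at most $CN_{n-1}^{-1}\log N_{n-1}$. Moreover $N_{n+1}^{1/2}\le CN_{n-1}^{25/32}$. Therefore

$$
\sum_{n\ge2}\int_{I\setminus Z_n}\ \sum_{N_{n-1}\le|k|<N_n}\rho_k\big(\|G_ne_k\|+1\big)\,dE\le C\sum_{n\ge2}N_{n-1}^{-7/32}\log^2N_{n-1}<\infty .
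$$

For almost every $E$, the solutions $u^{(k)}$ of $(H-E)u^{(k)}=e_k$ supplied by (14) thus satisfy $\sum_k\rho_k\|u^{(k)}\|<\infty$. Take $u=\sum_kf_ku^{(k)}$. ∎

If $f=(H-E)u$, then

$$
\sup_{\delta>0}\|(H-E-i\delta)^{-1}f\|\le\|u\| . \tag{15}
$$

In particular $\operatorname{Im}\langle f,(H-E-i\delta)^{-1}f\rangle\le\delta\|u\|^2\to0$. Applying this to every $e_k$ shows that **$H$ has no a.c. spectrum**. By the trace-class theorem, neither has $R+V$.

### E. Perturbing the uniform jumps

We now prove Theorem 2. Let $\zeta\ge0$ be smooth, even and 2-periodic, with mean 1 and support at distance less than $a-1$ from the odd integers. Put

$$
w=w_a+(v_*-\bar v_*\zeta)\,1_{(-2,2)} .
$$

For large $N_1$ this function is non-negative, because $w_a=1/(2a)$ wherever $\zeta\ne0$ in $(-2,2)$. It lies in $\mathcal W(R_a)$ and tends to $w_a$ as $N_1\to\infty$. Its Master operator is $K_w=R_a+V+W_a$, where $W_a$ is the integral operator of $w_a$ and $V$ has the form studied above.

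Apply Lemma 1 with $\tilde K=K_w$, $K=R_a+V$, $J=1$ and $q=3$. The Hausdorff–Young inequality gives $V\in S_3$. The operator $W_a=-Y$ is a compression of a convolution on a circle of length 4 with eigenvalues $O(1/k)$, so $W_a\in S_{3/2}$.

Take $y\in(a-1,1)$ with $y\ne a/2$, and let $g$ be supported sufficiently near $R_a(y)$. On the support of $g(R_a(x))g(R_a(x'))$, the distance $|x-x'|$ is close to $0$ or to $2y$, where $w_a$ is locally constant. So $g(R_a)W_ag(R_a)$ has finite rank.

Lemma 1 shows that $K_w$ has no a.c. spectrum near $R_a(y)$. This covers all of $\Sigma$ except three points, and the spectrum outside $\Sigma$ is discrete. ∎

## V. Eigenmodes or singular continuous spectrum

This section proves Theorem 3.

### A. Reduction to simple densities

Call a density of $\mathcal X$ *simple* if it has a trigonometric profile, has a positive lower bound on $(-2,2)$, and has a finitely supported potential in (3).

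Simple densities are dense in $\mathcal W(R)$ for a trigonometric profile. By mixing in a little of a density that is bounded below, we may assume $w\ge c>0$ on $(-2,2)$. In terms of $v=w-\eta\gamma(\eta)$, this reads $v\ge\underline v+c$. Here $\underline v$ is the 2-periodic function equal to $\max\{-\eta\gamma(\eta),(2-\eta)\gamma(\eta)\}$ on $[0,2]$, which is continuous because $\gamma(0)=0$.

The Fejér means of $v$ have the same mean as $v$, converge to it in every $L^p$ with $p<2$, and are eventually at least $\underline v+c/2$. Substituting them for $v$ gives the required approximations.

Simple densities are also dense in $\mathcal M$. On $(0,2)$, write $w\in\mathcal M$ as $w_s+w_d1_{(0,1)}$, where $w_s\ge0$ is symmetric about $\eta=1$ and $w_d(\eta)=w(\eta)-w(2-\eta)\ge0$. By Weierstrass' theorem, $w_d$ can be approximated in $L^p(0,1)$ by $\sin(\pi\eta)P(\cos\pi\eta)$, with $P$ a polynomial that is positive on $[-1,1]$.

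Make this replacement, add a small positive constant to $w_s$, extend evenly and normalize. The new $R'$ is proportional to $\sin(\pi x)P(-\cos\pi x)$. The profile is therefore trigonometric, and the previous argument applies.

### B. A complete set of eigenmodes

Let $w_0$ be simple, and put

$$
w=w_0+\Big(v_*-\bar v_*+\sum_{k\ge1}t_k\cos\pi k\eta\Big)1_{(-2,2)},\qquad 0\le t_k\le t_*k^{-2}. \tag{16}
$$

For large $N_1$ and small $t_*>0$, this is a density with the same profile, as close to $w_0$ as we wish. By (3), $K_w=H+F$ with $H=R+V$ as in Section IV.

**Smooth sources.** Fix the $t_k$. Let $E$ lie in the interior of $\Sigma$ and satisfy Lemma 3, and let $f\in C^\infty[-1,1]$, not necessarily periodic. Choose a smooth $\zeta$ equal to 1 near $\pm1$ and supported where $R>E$. With $f_1=\zeta f/(R-E)$,

$$
f=(H-E)f_1+\big[(1-\zeta)f-Vf_1\big].
$$

The Fourier coefficients of $(1-\zeta)f$ decay rapidly, and those of $f_1$ are $O(1/k)$. The bracket therefore has coefficients $O(\rho_k)$, and $f$ is in the range of $H-E$. So for almost every real $E$, the supremum in (15) is finite for every smooth $f$.

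**Restoring $F$.** Write $G(z)=(H-z)^{-1}$. Then

$$
(K_w-z)^{-1}f=Gf-G(1+FG)^{-1}FGf ,
$$

and the inverse is needed only on the finite-dimensional space $\operatorname{Ran}F$, which consists of smooth functions.

The determinant of $1+FG(z)$ on this space is a polynomial in Stieltjes transforms of finite measures, and tends to 1 at infinity. It is thus a non-zero function of the Nevanlinna class, with non-zero boundary values almost everywhere. Hence $(K_w-E-i\delta)^{-1}f$ stays bounded as $\delta\to0$ for almost every $E$. Equivalently, the spectral measure $\nu_f$ of a smooth $f$ for $K_w$ satisfies

$$
\int\frac{d\nu_f(\lambda)}{(\lambda-E)^2}<\infty\quad\text{for almost every }E. \tag{17}
$$

**Choosing the $t_k$.** The Simon–Wolff theorem [19] states that if the spectral measure of $b$ for a self-adjoint $K$ satisfies (17), then its spectral measure for $K+t\langle b,\cdot\rangle b$ is pure point for almost every $t$.

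The operator $K_w$ preserves parity. Varying $t_k$ is such a rank-one perturbation in each sector, with $b=\cos\pi kx$ in the even one and $b=\sin\pi kx$ in the odd one. Take the $t_k$ independent and uniform in their intervals. Being pure point is a Borel condition on a measure, so Fubini's theorem shows that almost surely all these vectors have pure point spectral measures.

Together with the constant function, which is an eigenfunction, they span $L^2(-1,1)$. So $K_w$ almost surely has an orthonormal eigenbasis. Its eigenvalues are dense in its spectrum, which contains $\Sigma$.

**Infinitely many modes above the band.** Let $\psi^{(n)}_k=(-1)^k$ for $5M_n/2\le k\le3M_n$, and zero otherwise. For large $n$, these vectors are annihilated by $Q$ and $Q^*$, and no two of them are coupled by $K_w$. Since $\sum_l(-1)^lr_l=R(1)$, equation (10) gives

$$
\frac{\langle\psi^{(n)},K_w\psi^{(n)}\rangle}{\|\psi^{(n)}\|^2}\ge R(1)+\frac{\mu_n}2-\frac C{M_n}>R(1).
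$$

By the min–max principle, $\mathcal N=\infty$. This proves Theorem 3(a). ∎

### C. The generic case

Simon [20, Theorems 1.1 and 1.2] considers complete metric spaces of self-adjoint operators in which convergence implies strong resolvent convergence. He proves that the operators with no a.c. spectrum form a $G_\delta$ set, as do those with no eigenvalue in a given closed set. By (2), the corresponding subsets of $\mathcal S$ are $G_\delta$.

By part (a), the absence of a.c. spectrum is therefore residual, and $\Sigma$ has positive length on an open dense set. It remains to exclude eigenvalues. Using intervals with rational endpoints, it suffices to prove the following.

**Lemma 4.** *Let $w$ be simple, and let $I$ be a non-degenerate compact interval in the interior of $\Sigma$. There are simple densities with the same profile, arbitrarily close to $w$, that have no eigenvalue in $I$.*

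*Proof.* By (3), $K=K_w$ equals $R+T$, where $T=V+F$ has finite rank and a range of entire functions. For entire $f$ and $g$, indenting the contour at $\pm y$ continues $\langle f,(R-z)^{-1}g\rangle$ analytically across $I$. So $\langle f,(K-z)^{-1}g\rangle$ continues meromorphically, with poles only at the zeros of $\det(1+T(R-z)^{-1})$.

Hence $K$ has finitely many eigenvalues in $I$. Each has finite multiplicity, since $T$ is injective on each eigenspace. Let $P$ be the projection on the sum of these eigenspaces. We show that an arbitrarily small change lowers the rank of $P$ if $P\ne0$; the lemma then follows by induction.

*Step 1: high harmonics see the continuous spectrum.* Let $b=\cos\pi kx$ or $\sin\pi kx$, and let $m_b(z)=\langle b,(K-z)^{-1}b\rangle$. We claim that for large $k$, $m_b$ is real at only finitely many points of $I$.

Otherwise it is real throughout $I$ apart from its poles, so $g(K)b=g(K)Pb$ for continuous $g$ supported in $I$. Along such $k\to\infty$ this tends to zero. But $g(K)-g(R)$ is compact, so $\langle b,g(K)b\rangle\to\frac12\int_{-1}^1g(R(x))\,dx$. This is positive for $g\ge0$, $g\not\equiv0$, which proves the claim.

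*Step 2: adding a high harmonic.* Fix such a $k$ and add $t\cos\pi k\eta$ to $w$ on $(-2,2)$, with $t\neq0$ small. Then $m_b$ becomes $m_b/(1+tm_b)$. An eigenvector of the new operator with eigenvalue $E\in I$ can overlap $b$ only if $m_b(E)=-1/t$.

For all but finitely many $t$, every such eigenvector is therefore orthogonal to $e_{\pm k}$, and is already an eigenvector of $K$. The rank of $P$ drops, provided that some vector of $\operatorname{Ran}P$ overlaps $e_k$ or $e_{-k}$.

*Step 3: arbitrarily large $k$ have this property.* Otherwise some eigenvector $\psi$ with eigenvalue $E\in I$ is a trigonometric polynomial. Its degree $m$ is at least 1, since constants have eigenvalue 1. By (3),

$$
XQ\psi=(E-R-V)\psi+QX\psi .
$$

The right side is a trigonometric polynomial and the left side is $x$ times one, so $Q\psi=0$. But then $R\psi$, of degree $m+d$, equals a polynomial of degree at most $\max(m,d)$. This is impossible. ∎

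A residual set of densities thus has neither a.c. spectrum nor eigenvalues in the interior of $\Sigma$. Since $\Sigma$ lies in the spectrum, Theorem 3(b) follows. ∎

## VI. Summary of the spectral types

**Range $p\ge2$.** For a trapezoidal or trigonometric profile, every jump density in $L^p$ gives a band filled by a.c. spectrum. Eigenmodes alone can never span all initial conditions. This includes the uniform jumps of [4] with $1<a<2$.

**Range $p<2$, trapezoidal profiles.** The a.c. spectrum of these uniform jumps is removed entirely by an explicit, arbitrarily small perturbation. The rejection probability stays the same at every point of the box.

**Range $p<2$, trigonometric profiles and the class $\mathcal M$.** For a dense set of jump densities, every $P_0\in L^2$ evolves as $P_n=\sum_j\langle\Psi_j,P_0\rangle\lambda_j^n\Psi_j$, with orthonormal eigenmodes $\Psi_j$ and no further term. Infinitely many $\lambda_j$ lie above the band. For a generic density, the interior of the band is purely singular continuous.

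## VII. Conclusion

The structure found in [4], a finite number of modes above a continuum, does not extend to all even jump densities, even those arbitrarily close to the uniform one. For the two families of profiles treated here, $p=2$ is exactly the exponent from which the a.c. spectrum is guaranteed to survive. The instability concerns the eigenmodes and the spectral type. By (2), the spectrum as a set moves arbitrarily little.

Two questions remain open. For the trapezoidal profiles, we have not determined how the singular spectrum of Theorem 2 splits into point and singular continuous parts. Our proof of Theorem 1 also uses the special form of $R$, and we do not know whether it holds for square-integrable densities with an arbitrary rejection profile.
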